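# Contrasts Approximate Every Stable, Estimable Summary of Attributable Effects under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** For randomized experiments with binary outcomes and unrestricted interference, Choi (2021) showed that linear contrasts of the attributable effects can be estimated. We prove a converse. Consider any function of the assignment and the attributable effects that is *stable*, meaning that changing one of the $N$ effects by one moves it by at most $1/N$. Let $R$ be its minimax expected absolute error. Under every design, the function is within $O(R^{1/3})$ of a Lipschitz function of contrasts whose simultaneous estimation error is $O(R^{1/3})$. If $R=O(N^{-1/2})$, any fixed accuracy can be reached with a bounded number of contrasts, each estimable at rate $N^{-1/2}$. We also construct a nonlinear estimand showing that the exponent $1/3$ cannot be raised in general, and that the converse fails without stability.

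## 1 Introduction

When any unit's treatment may change any other unit's outcome, most causal quantities cannot be learned from one experiment. Choi (2021) found a class of exceptions. Let $A_i$ be the attributable effect for unit $i$: its observed binary outcome minus its outcome in a uniformity trial. The average of the $A_i$ cannot be estimated. However, randomization alone allows estimation of contrasts such as

$$\tau_1=\frac1{N_1}\sum_{i:X_i=1}A_i-\frac1{N_0}\sum_{i:X_i=0}A_i,$$

where $X$ is the assignment and $N_1,N_0$ count the treated and control units. Suitable regression slopes and weighted or matched comparisons can be handled in the same way.

All of these estimands are linear in $A$. A researcher might prefer a nonlinear summary, such as a measure of how the effects cluster on a network, or of how well a flexible model fits them. We ask whether such summaries can add anything to what contrasts provide.

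For stable summaries of $(X,A)$, on which each unit has influence of order $1/N$, our answer has three parts.

1. **Contrasts suffice for consistency.** Under any design, a stable summary can be estimated uniformly consistently if and only if it is asymptotically a Lipschitz function of contrasts that can be estimated simultaneously. A minimax error of $R$ becomes an error of at most $13R^{1/3}$ when working through contrasts (Proposition 2).

2. **Finitely many contrasts suffice at the usual rate.** A stable summary that is estimable at rate $N^{-1/2}$ is, to any fixed accuracy, a function of boundedly many contrasts that are estimable at that rate (Proposition 3). The number needed can be exponential in $NR^2$ (Proposition 5).

3. **Nonlinear summaries can have faster rates.** We construct a stable summary with minimax error of order $N^{-3/14}$, for which the best representation by contrasts has error of order $N^{-1/14}$ (Proposition 4). Thus the cube root is sharp. Rescaling gives a bounded but unstable summary that is consistently estimable and has no consistent representation by contrasts.

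**Limitations.** Our results concern point estimation of functions of $(X,A)$. They do not cover one-sided bounds, or estimands that use the observed and counterfactual outcomes other than through their difference. The contrasts in Propositions 2 and 3 may depend on the whole assignment. We do not claim that they are easy to compute or asymptotically normal. The estimand of Proposition 4 is built to prove sharpness and is not proposed for data analysis.

### 1.1 Related Work

Attributable effects are due to Rosenbaum (2001), and Rosenbaum (2007) used uniformity trials for rank-based inference under interference. The closest work to ours is Choi (2018, 2021), which gives sufficient conditions for estimating contrasts and shows that the average effect is not estimable. Choi (2024) gives one-sided bounds on numbers of affected units.

Existing impossibility results concern particular targets. Basse and Airoldi (2018) study the limits of design-based estimation under arbitrary interference, and Sävje et al. (2021) show that their consistency results require a restriction on interference. Kandiros et al. (2026) and Karwa and Airoldi (2026) give minimax lower bounds for linear effects under specified interference models. We know of no earlier description of the nonlinear summaries of attributable effects that are estimable without such a model.

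**Other related works.** Deducing the structure of a functional from the existence of a good estimator is in the spirit of van der Vaart (1991). Our linearization uses the envelope of Moreau (1965) and the extension formula of McShane (1934). Measuring a function by its set of gradients follows Chatterjee and Dembo (2016) and Eldan (2018). Our question resembles Talagrand's convexity problem, recently resolved for Gaussian measure by Hua et al. (2026). From that work and Song (2026) we take the idea of writing a vector as a sum of dependent Gaussian vectors, but we use none of their theorems.

## 2 Basic Approach

### 2.1 Defining Estimands and Their Risk

The assignment $X$ has a known distribution with support $\mathcal X\subseteq\{0,1\}^N$. We observe $X$ and $Y=f(X)$, where $f:\mathcal X\to\{0,1\}^N$ is arbitrary. The uniformity trial has arbitrary fixed outcomes $\theta\in\{0,1\}^N$, and $A=Y-\theta$.

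For $u,v\in\mathbb R^N$ we use per-capita notation:

$$\langle u,v\rangle=\frac1N\sum_iu_iv_i,\qquad \|u\|_2=\langle u,u\rangle^{1/2},\qquad \|u\|_1=\frac1N\sum_i|u_i|.$$

The ordinary Euclidean and maximum norms are written $|\cdot|$ and $|\cdot|_\infty$.

An *estimand* is a quantity $g(X,A)$, where $g:\mathcal X\times\{-1,0,1\}^N\to\mathbb R$ is known. It is *stable* if

$$|g(x,a)-g(x,a')|\le\|a-a'\|_1\qquad\text{for all }x,a,a'.$$

Any other Lipschitz constant can be absorbed by rescaling. The average effect, the fraction of affected units and $\tau_1\min(N_1,N_0)/N$ are all stable. Stability is also what lets an estimand bound the number of affected units: if $g(x,0)=0$, that number is at least $N|g(X,A)|$.

The minimax risk of $g$, over all estimators, is

$$R(g)=\inf_{\hat g}\ \max_{\theta,f}\ \mathbb E\,|\hat g(X,Y)-g(X,A)|.$$

If $g$ is stable, the values of $g(x,\cdot)$ lie in an interval of length at most 2, to which any estimator can be truncated. Hence $R(g)\le1$, and a sequence of stable estimands is uniformly consistently estimable exactly when $R(g)\to0$. If the uniformity trial is full control and $0\in\mathcal X$, one may wish to impose $f(0)=\theta$. By the same truncation, this changes $R(g)$ by at most $2\,\mathbb P(X=0)$.

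### 2.2 Representation by Contrasts

Let $W=W(X)$ be a $J\times N$ matrix, so that each entry of $WA$ has the linear form studied by Choi (2021). The estimate $WY$ has error $W\theta$. We measure the simultaneous error by

$$\operatorname{err}(W)=\max_\theta\ \mathbb E\,|W\theta|_\infty .$$

A small value forces each row $w$ to be a contrast in Choi's sense of having nearly mean-zero weights, since $\sum_i|\mathbb Ew_i|\le2\operatorname{err}(W)$. By Markov's inequality, $WY\pm\operatorname{err}(W)/\alpha$ gives simultaneous prediction intervals for $WA$ with coverage $1-\alpha$.

Given functions $\Phi_x:\mathbb R^J\to\mathbb R$, let

$$\operatorname{gap}(W,\Phi)=\max_{\theta,f}\ \mathbb E\,|g(X,A)-\Phi_X(WA)|.$$

We call $(W,\Phi)$ a *contrast representation* if every $\Phi_x$ is 1-Lipschitz for $|\cdot|_\infty$. The constant 1 only fixes the scale of $W$. Define

$$R_{\rm lin}(g)=\inf\{\operatorname{gap}(W,\Phi)+\operatorname{err}(W)\},$$

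where the infimum is over contrast representations with any number of rows. This is the best guarantee obtained by approximating $g$ with a function of contrasts and propagating their errors. Using $\Phi_X(WY)$ as an estimator shows that $R(g)\le R_{\rm lin}(g)$. Our subject is the reverse inequality.

### 2.3 A Simple Case

Suppose the units are divided into fixed classes $\Pi_1,\dots,\Pi_K$, and unit $i$ has an exposure $Z_i(x)$ with $L$ possible levels. A *cell* consists of the units with a given class and exposure. Call $g$ *anonymous* if, for each $x$, permuting the entries of $a$ within cells leaves $g(x,a)$ unchanged. For such estimands the required contrasts are familiar ones.

**Proposition 1.** *Let $g$ be stable and anonymous. For each $(k,\ell,\ell')$, let $Wa$ have an entry equal to the mean of $a$ in cell $(k,\ell)$ minus its mean in cell $(k,\ell')$, or to zero if either cell is empty. There is a contrast representation $(W,\Phi)$ such that, for every integer $n\ge1$,*

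$$\operatorname{gap}(W,\Phi)\le \operatorname{err}(W)+2(Kn+1)R(g)+2^{-n}+\tfrac12\sqrt{KL/N}.$$

For example, let $K=1$ and $Z_i=X_i$, under complete randomization with $N_1/N\to\rho\in(0,1)$. The entries of $WA$ are $0$ and $\pm\tau_1$, and $\operatorname{err}(W)=O(N^{-1/2})$. So a stable, consistently estimable summary of the treatment-by-effect table depends on the effects, asymptotically, only through $\tau_1$. If it is estimable at rate $N^{-1/2}$, the remainder is $O(N^{-1/2}\log N)$.

All proofs are given in the supplement.

## 3 General Case

### 3.1 Consistent Estimation

Without anonymity there is no given list of contrasts, and they must be extracted from $g$.

**Proposition 2.** *Under any design, let $g$ be stable with risk $R=R(g)$. For every $\delta>0$ with $R^{1/3}\le\delta\le1$, there is a contrast representation, with all entries of $W$ in $[-1/N,1/N]$, such that*

$$\operatorname{gap}(W,\Phi)\le8\delta,\qquad \operatorname{err}(W)\le5\sqrt{R/\delta}.$$

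*In particular,*

$$R(g)\le R_{\rm lin}(g)\le13\,R(g)^{1/3}.$$

The data cannot distinguish the model $(\theta,f)$ from $(0,f)$. An estimable $g$ must therefore be nearly unchanged when a fixed $\theta$ is subtracted from the outcomes. Because $f$ is arbitrary, this holds for all outcome vectors at once. We smooth $g$ and take its gradients as the contrasts. The near-invariance then makes all of the gradients nearly orthogonal to $\theta$ simultaneously.

### 3.2 Root-$N$ Estimation

Proposition 2 may use very many contrasts, whereas the asymptotic theory of Choi (2021) treats regressions of fixed dimension. The next result shows that, at rate $N^{-1/2}$, fixed dimension suffices for any fixed accuracy.

**Proposition 3.** *There is a universal constant $C$ such that the following holds under any design. Let $g$ be stable with $R(g)\le\kappa/\sqrt N$, where $\kappa\ge1$. Let $\delta>0$ satisfy $R(g)^{1/3}\le\delta\le1$, and put $M=C\kappa^2/\delta^6$. Then there is a matrix $W(X)$ with $J\le\lceil e^M\rceil$ rows, each of Euclidean length at most $N^{-1/2}$, and there are functions $\Phi_x$ that are 1-Lipschitz for the Euclidean norm, such that*

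$$\operatorname{gap}(W,\Phi)\le9\delta,\qquad \max_\theta\ \mathbb E\,|W\theta|^2\le\frac{JM}{N}.$$

Neither $M$ nor the bound on $J$ depends on $N$. Conversely, when $J$ and $M$ are bounded, any $\Phi_X(WA)$ of this kind is estimable at rate $N^{-1/2}$. Whenever $W$ has independent rows, $WA$ is the coefficient vector in the least squares regression of $A$ on the columns of $W^T(WW^T)^{-1}$.

## 4 Examples

### 4.1 An Estimand That Contrasts Estimate Slowly

The condition on the design in the next result is mild. For large $N$, it holds under Bernoulli or complete randomization with a fixed treated fraction in $(0,1)$.

**Proposition 4.** *Let $q\ge32$ be a power of two, let $N=q^7$, and suppose that $\max_x\mathbb P(X=x)\le N^{-\log_2N}$. For every $\delta\in[q^{-1/2},1]$ there is a stable estimand with $0\le g\le\delta$ and*

$$R(g)\le3\delta/q,$$

*for which every contrast representation satisfies*

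$$\operatorname{gap}(W,\Phi)+2\delta\sqrt q\,\operatorname{err}(W)\ge\delta/66.$$

This has three consequences.

1. *The cube root is sharp.* For $\delta=q^{-1/2}$, we get $R(g)\le3N^{-3/14}$ and $R_{\rm lin}(g)\ge N^{-1/14}/132$. Hence $R_{\rm lin}(g)\ge R(g)^{1/3}/191$.

2. *The tradeoff in Proposition 2 is sharp up to constants.* For each allowed $\delta$, a gap of at most $\delta/132$ forces $\operatorname{err}(W)\ge\sqrt{R(g)/\delta}\,/458$.

3. *Stability cannot be dropped.* For $\delta=q^{-1/2}$, the estimand $g/\delta$ takes values in $[0,1]$ and has risk at most $3N^{-1/7}$. Yet $R_{\rm lin}(g/\delta)\ge1/132$.

The construction uses $X$ to divide an orthonormal basis into random groups. It scores the effects by a best-subset regression within each group. A fixed $\theta$ is unlikely to have two large coefficients in one group, and a single coefficient changes the score by at most its subset penalty, however large that coefficient is. A linear contrast cannot cap the influence of a coefficient in this way.

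### 4.2 An Estimand That Needs Many Contrasts

The exponential dependence on $\kappa^2$ in Proposition 3 is also necessary.

**Proposition 5.** *Let the $X_i$ be independent Bernoulli$(1/2)$, with $N$ a power of two. Let $2\le n\le N$ and $\kappa^2=2\log(2n)$, and suppose $N\ge64\kappa^2$. There is a stable $g$ with $R(g)\le\kappa/\sqrt N$ that has the following property. If $W$ has $J$ rows of length at most $N^{-1/2}$, each $\Phi_x$ is 1-Lipschitz for the Euclidean norm, and $\operatorname{gap}(W,\Phi)\le1/16$, then $J\ge e^{\kappa^2/2}/32$.*

## 5 Conclusions

For binary outcomes under unrestricted interference, functions of contrasts account asymptotically for every stable summary of the attributable effects that can be consistently estimated. Working through contrasts can turn an error of $R$ into one of order $R^{1/3}$, and no worse. Our example attaining this loss has a rate slower than $N^{-1/2}$. We have not determined the worst value of $R_{\rm lin}$ among root-$N$ estimands, or the best dependence on $\delta$ in Proposition 3.

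---

# Supplemental Material

## A Proofs

### A.1 Preliminaries

Let $g$ be stable and write $R=R(g)$. For $p\in[0,1]^N$, let $B_p$ have independent Bernoulli$(p_i)$ entries. For $v\in[-1,1]^N$, define

$$\begin{aligned}
e_x(\theta)&=\max_{y\in\{0,1\}^N}|g(x,y)-g(x,y-\theta)|,\\
H_x(p)&=\mathbb E\,g(x,B_p),\\
\omega_x(v)&=\max\{|H_x(p+v)-H_x(p)|:\ p,\ p+v\in[0,1]^N\}.
\end{aligned}$$

Note that $\omega_x(-v)=\omega_x(v)$.

**Lemma 1.**

(a) *For every $\theta\in\{0,1\}^N$, $\ \mathbb E\,e_X(\theta)\le2R$.*

(b) *$H_x$ equals $g(x,\cdot)$ on $\{0,1\}^N$ and is 1-Lipschitz for $\|\cdot\|_1$.*

(c) *$\mathbb E\,\omega_X(v)\le2R$ for fixed $v\in[0,1]^N$, and $\mathbb E\,\omega_X(v)\le4R$ for fixed $v\in[-1,1]^N$.*

*Proof.* (a) Let $f(x)$ attain the maximum defining $e_x(\theta)$. The models $(0,f)$ and $(\theta,f)$ produce the same data, and their estimands differ by $e_X(\theta)$ in absolute value. The risks of any estimator under these two models therefore sum to at least $\mathbb E\,e_X(\theta)$.

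(b) The first claim is immediate. For the second, couple the vectors by $(B_p)_i=1\{U_i\le p_i\}$, with independent uniform $U_i$. Then $\mathbb E\|B_p-B_{p'}\|_1=\|p-p'\|_1$.

(c) Let $v\ge0$. Under the same coupling, $B_{p+v}-B_v$ has the law of $B_p$. Hence

$$|H_x(p+v)-H_x(p)|\le\mathbb E\,|g(x,B_{p+v})-g(x,B_{p+v}-B_v)|\le\mathbb E\,e_x(B_v).$$

The right side does not involve $p$. Maximizing over $p$, averaging over $X$ and applying (a) gives the first bound.

For general $v=v^+-v^-$, pass from $p$ to $p+v$ through their entrywise minimum $p-v^-$, which lies in the cube. This gives $\omega_x(v)\le\omega_x(v^+)+\omega_x(v^-)$. ∎

If $R=0$, part (a) gives $g(x,y-\theta)=g(x,y)=g(x,0)$ for all $y$ and $\theta$. Propositions 2 and 3 are then trivial, so their proofs assume $R>0$.

The next lemma is McShane's extension with an additive error.

**Lemma 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^J$. Suppose that $|\tilde g(a)-\tilde g(a')|\le c+\|W(a-a')\|$ for all $a,a'\in\{-1,0,1\}^N$. Then there is a function $\Phi$, 1-Lipschitz for this norm, with $|\Phi(Wa)-\tilde g(a)|\le c$ for all such $a$.*

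*Proof.* Take $\Phi(b)=\min_{a'}\{\tilde g(a')+\|b-Wa'\|\}$. Choosing $a'=a$ gives $\Phi(Wa)\le\tilde g(a)$, and the hypothesis gives $\Phi(Wa)\ge\tilde g(a)-c$. ∎

### A.2 Proof of Proposition 1

Fix $x$ and $y\in\{0,1\}^N$. Let $p$ replace each entry of $y$ by its cell mean. In a cell of size $n_c$, the numbers of ones in $B_p$ and $y$ differ by at most $\sqrt{n_c}/2$ in expectation. We may permute $B_p$ within the cell so that it disagrees with $y$ in only that many places. Anonymity, stability and the Cauchy–Schwarz inequality give

$$|g(x,y)-H_x(p)|\le\frac1{2N}\sum_c\sqrt{n_c}\le\tfrac12\sqrt{KL/N}.$$

For $b=(b_{k\ell\ell'})$, let $p^0(b)$ equal $\max_{\ell'}b_{k\ell\ell'}$, truncated to $[0,1]$, on cell $(k,\ell)$. Set $\Phi_x(b)=H_x(p^0(b))$. By Lemma 1(b), $\Phi_x$ is 1-Lipschitz for $|\cdot|_\infty$.

Let $t_k$ be the smallest mean of $y$ among the nonempty cells of class $k$. Then

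$$p=p^0(Wy)+\sum_kt_k1_{\Pi_k}.$$

Write each $t_k$ as a sum of distinct terms from $\{2^{-1},\dots,2^{-n}\}$ plus a remainder in $[0,2^{-n}]$. Adding these nonnegative increments one at a time keeps us in the cube, so

$$|H_x(p)-\Phi_x(Wy)|\le\sum_{k=1}^K\sum_{j=1}^n\omega_x(2^{-j}1_{\Pi_k})+2^{-n}.$$

This bound does not involve $y$. By Lemma 1(c), its expectation is at most $2KnR+2^{-n}$.

Finally, $|g(X,A)-g(X,Y)|\le e_X(\theta)$ and $|\Phi_X(WY)-\Phi_X(WA)|\le|W\theta|_\infty$. Adding the four bounds and using Lemma 1(a) proves the proposition. ∎

### A.3 Proof of Proposition 2

The following lemma produces the contrasts.

**Lemma 3.** *Let $0<\lambda\le1/6$. For each $x$ there are a nonempty compact set $\mathcal W_x\subseteq[-1,1]^N$ and a function $\tilde g_x$ on $\mathbb R^N$ such that, with*

$$\Psi_x(u)=\max_{w\in\mathcal W_x}|\langle w,u\rangle|,$$

*the following hold.*

(a) *$|\tilde g_x(y)-g(x,y)|\le7\lambda/2$ for $y\in\{0,1\}^N$.*

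(b) *$|\tilde g_x(a)-\tilde g_x(a')|\le\Psi_x(a-a')$ for $a,a'\in\mathbb R^N$.*

(c) *$\Psi_x(v-v')\le\omega_x(v)+\omega_x(v')+\|v-v'\|_2^2/(2\lambda)$ for $v,v'\in[-\lambda,\lambda]^N$.*

*Proof.* We omit the subscript $x$. On $\mathcal C=[3\lambda,1-3\lambda]^N$, define the Moreau envelope

$$F(p)=\min_{z\in[0,1]^N}\Big\{H(z)+\frac{\|z-p\|_2^2}{2\lambda}\Big\}.$$

Let $\mathcal W$ consist of the vectors $w=(p-z)/\lambda$, where $p\in\mathcal C$ and $z$ is a minimizer for $p$. It is compact because $H$ is continuous.

Moving $z_i$ toward $p_i$ by a small amount $t$ raises $H$ by at most $t/N$. It lowers the quadratic term by $t|w_i|/N-O(t^2)$. Minimality therefore forces $|w_i|\le1$. In particular, every minimizer lies in $[2\lambda,1-2\lambda]^N$. Also, since $H(z)\ge H(p)-\|z-p\|_2$,

$$H(p)-\lambda/2\le F(p)\le H(p).\tag{S.1}$$

To prove (c), fix such $p,z,w$ and put $u=v-v'$. Both $z+v$ and $z+u$ lie in the cube. Comparing the minimizer $z$ with $z+u$ gives

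$$\langle w,u\rangle-\frac{\|u\|_2^2}{2\lambda}\le H(z+u)-H(z)\le\omega(v)+\omega(v').$$

Exchanging $v$ and $v'$ gives the same bound for $-\langle w,u\rangle$. This proves (c).

Next suppose that $p$ and $p+u$ lie in $\mathcal C$. Using the minimizer for $p$ as a candidate for $p+u$ gives

$$F(p+u)\le F(p)+\langle w,u\rangle+\frac{\|u\|_2^2}{2\lambda}.$$

Apply this to $n$ equal pieces of a segment in $\mathcal C$, and let $n\to\infty$. The sum of the quadratic terms vanishes, leaving

$$|F(p)-F(p')|\le\Psi(p-p'),\qquad p,p'\in\mathcal C.\tag{S.2}$$

Let $\iota(a)=3\lambda\mathbf 1+(1-6\lambda)a$, and define

$$\tilde g(a)=\min_{p\in\mathcal C}\{F(p)+\Psi(\iota(a)-p)\}.$$

Part (b) holds because $\Psi$ is a seminorm. For binary $y$ we have $\iota(y)\in\mathcal C$, so (S.2) gives $\tilde g(y)=F(\iota(y))$. Since $\|\iota(y)-y\|_1=3\lambda$, part (a) follows from (S.1) and Lemma 1(b). ∎

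*Proof of Proposition 2.* Apply Lemma 3 with $\lambda=\delta/6$. For $0<t\le\lambda$, take $v=t\theta$ and $v'=0$ in part (c). Lemma 1(c) gives

$$\mathbb E\,\Psi_X(\theta)\le\frac{2R}{t}+\frac{t}{2\lambda}.$$

If $4R\le\lambda$, the choice $t=2\sqrt{R\lambda}$ yields

$$\mathbb E\,\Psi_X(\theta)\le2\sqrt{R/\lambda}\le4.9\sqrt{R/\delta}.\tag{S.3}$$

If $4R>\lambda$, then (S.3) holds anyway, because $\Psi_x(\theta)\le\|\theta\|_1\le1$.

By parts (a) and (b) of Lemma 3,

$$|g(X,A)-\tilde g_X(A)|\le e_X(\theta)+\frac{7\delta}{12}+\Psi_X(\theta).$$

Since $R\le\delta^3\le\delta$, every model $(\theta,f)$ satisfies

$$\mathbb E\,|g(X,A)-\tilde g_X(A)|\le2\delta+\frac{7\delta}{12}+4.9\delta\le7.5\delta.\tag{S.4}$$

For each $x$, choose a finite $\delta/4$-net inside $\mathcal W_x$ for the norm $\|\cdot\|_1$. Let $W(x)$ have the rows $w^T/N$ for $w$ in this net, adding zero rows so that $J$ does not depend on $x$. Then

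$$|W(x)u|_\infty\le\Psi_x(u)\le|W(x)u|_\infty+\frac\delta4|u|_\infty .$$

The first inequality and (S.3) give the bound on $\operatorname{err}(W)$. The second inequality and Lemma 3(b) allow us to apply Lemma 2 to $\tilde g_x$ with $c=\delta/2$. With (S.4), this gives a gap of at most $8\delta$. Taking $\delta=R^{1/3}$ gives $R_{\rm lin}\le13R^{1/3}$. ∎

### A.4 Proof of Proposition 3

We keep $\lambda=\delta/6$ and the objects of Lemma 3. The main tool extends (S.3) to the difference of two random vectors. Each vector is independent of $X$, but their difference may depend on $X$.

**Lemma 4.** *Let each of $\xi$ and $\xi'$ be independent of $X$, with $\mathbb E\|\xi\|_2^2\le1$ and $\mathbb E\|\xi'\|_2^2\le1$. Put $\Delta=(\mathbb E\|\xi-\xi'\|_2^2)^{1/2}$. Then*

$$\mathbb E\,\Psi_X(\xi-\xi')\le9\sqrt{R\Delta/\lambda}.$$

*Proof.* For $h>0$, let $\zeta$ and $\zeta'$ be the entrywise truncations of $\xi$ and $\xi'$ to $[-h,h]$. Apply Lemma 3(c) to $\lambda\zeta/h$ and $\lambda\zeta'/h$. By independence and Lemma 1(c), each $\omega$ term has expectation at most $4R$. Truncation does not increase distances, so

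$$\mathbb E\,\Psi_X(\zeta-\zeta')\le\frac{8hR}{\lambda}+\frac{\Delta^2}{2h}.$$

The remainder $r=(\xi-\xi')-(\zeta-\zeta')$ satisfies

$$|r_i|\le|\xi_i-\xi_i'|\,1\{\max(|\xi_i|,|\xi_i'|)>h\}\le|\xi_i-\xi_i'|\,\frac{(\xi_i^2+\xi_i'^2)^{1/2}}{h}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\,\Psi_X(r)\le\mathbb E\|r\|_1\le\sqrt2\,\Delta/h$. As $\Delta\le2$, the total is at most

$$\frac{8hR}{\lambda}+\frac{(1+\sqrt2)\Delta}{h}.$$

Optimizing over $h$ proves the lemma, since $2\sqrt{8(1+\sqrt2)}<9$. ∎

*Proof of Proposition 3.* Let $J=\min(N,\lceil e^M\rceil)$. Below, $c_1,C_1,C_2,C_3$ are universal positive constants, and we take $C\ge1$ large in terms of them.

**1. The set $\mathcal W_X$ is close to a $J$-dimensional subspace.** For each $x$, choose $u_1,\dots,u_J$ successively. The vector $u_j$ maximizes $\Psi_x$ among vectors with $\|u\|_2=1$ that are orthogonal to its predecessors. Let $\Gamma_x$ be the orthogonal projection onto their span, and put

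$$d(x)=\max_{w\in\mathcal W_x}\|w-\Gamma_xw\|_2.$$

If $J=N$, then $d=0$. Otherwise $\log J\ge M$, and $d(x)$ is the maximum of $\Psi_x$ over unit vectors orthogonal to all the $u_j$. Thus $d(x)\le\Psi_x(u_j)$ for every $j$.

In the latter case, let $\xi\sim N(0,I_N)$ be independent of $X$. Given $X$, the variables $G_j=\sqrt N\langle\xi,u_j\rangle$ are independent standard normals. Let $j^*$ maximize $|G_j|$, put $G^*=|G_{j^*}|$, and set

$$\xi'=\xi-2\langle\xi,u_{j^*}\rangle u_{j^*}.$$

This reverses the sign of the coordinate of largest magnitude. The signs of the $G_j$ are independent fair signs given their magnitudes, so $\xi'$ has law $N(0,I_N)$ given $X$. Hence $\xi'$ is independent of $X$, as is $G^*$.

We have $\Psi_X(\xi-\xi')\ge2G^*d(X)/\sqrt N$ and $\Delta^2=4\,\mathbb E(G^*)^2/N$. The standard bounds on Gaussian maxima are

$$c_1\sqrt{\log J}\le\mathbb EG^*\le(\mathbb E(G^*)^2)^{1/2}\le C_1\sqrt{\log J}.$$

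Lemma 4 and $R\le\kappa/\sqrt N$ therefore give

$$\mathbb E\,d(X)\le C_2\sqrt{\kappa/\delta}\;M^{-1/4}\le\delta/4.\tag{S.5}$$

**2. The set $\mathcal W_X$ is nearly orthogonal to any fixed subspace of dimension at most $N/M$.** Let $P$ be the orthogonal projection onto such a subspace, and put

$$s(x)=\max_{w\in\mathcal W_x}\|Pw\|_2.$$

If $P=0$, then $s=0$. Otherwise, choose a unit vector $u(x)$ in the range of $P$ with $\Psi_x(u(x))=s(x)$.

Let $\xi\sim N(0,MP)$ be independent of $X$, so that $\mathbb E\|\xi\|_2^2=M\operatorname{rank}(P)/N\le1$. Given $X$, the reflection

$$\xi'=\xi-2\langle\xi,u(X)\rangle u(X)$$

has the same law as $\xi$, and $\langle\xi,u(X)\rangle\sim N(0,M/N)$. Thus

$$\mathbb E\,\Psi_X(\xi-\xi')=2\sqrt{\frac{2M}{\pi N}}\ \mathbb E\,s(X),\qquad\Delta=2\sqrt{\frac MN}.$$

Lemma 4 gives

$$\mathbb E\,s(X)\le C_3\sqrt{\kappa/\delta}\;M^{-1/4}\le\delta/4.\tag{S.6}$$

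**3. Removing the directions with large error.** The fixed matrix $Q=\mathbb E\,\Gamma_X$ is positive semidefinite with trace $J$. Let $P$ project onto the span of its eigenvectors with eigenvalue above $JM/N$. Then $P$ has rank at most $N/M$, so (S.6) applies.

Let $W(x)$ have the rows $u_j^T(I-P)/N$ for $j\le J$. Each has length at most $N^{-1/2}$, and $|W(x)a|=\|\Gamma_x(I-P)a\|_2$. Therefore

$$\mathbb E\,|W\theta|^2=\big\langle(I-P)\theta,\ Q(I-P)\theta\big\rangle\le JM/N.$$

For $w\in\mathcal W_x$ and $a\in\mathbb R^N$, we have

$$\langle w,a\rangle=\langle Pw,a\rangle+\langle w-\Gamma_xw,(I-P)a\rangle+\langle w,\Gamma_x(I-P)a\rangle.$$

Since $\|w\|_2\le1$, it follows that

$$\Psi_x(a)\le(s(x)+d(x))\|a\|_2+|W(x)a|.$$

By Lemma 3(b), we may now apply Lemma 2 to $\tilde g_x$, with the Euclidean norm and $c=2(s(x)+d(x))$. This $c$ has expectation at most $\delta$ by (S.5) and (S.6). Adding (S.4) gives a gap of at most $9\delta$. ∎

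### A.5 Proof of Proposition 4

We use the following counting bound.

**Theorem 1** (Dudley, 1978; Sauer, 1972). *Let $V$ be a linear space of real functions on $q$ points, of dimension at most $D$. The number of distinct sets $\{b\ge0\}$ with $b\in V$ is at most $\sum_{j\le D}\binom qj$.*

The usual entropy bound for binomial sums gives

$$\sum_{j\le q/32}\binom qj\le2^{0.201q},\qquad\sum_{j\le q/16}\binom qj\le2^{0.338q}.\tag{S.7}$$

**1. Random groups of characters.** Let $m=\log_2N$, and index the units by $\mathbb F_2^m$. The characters $\chi_s(i)=(-1)^{s\cdot i}$ form an orthonormal basis. Write $\hat a(s)=\langle a,\chi_s\rangle$.

For a subspace $S\subseteq\mathbb F_2^m$ with $q$ elements, let $P_Sa=\sum_{s\in S}\hat a(s)\chi_s$. This operator averages $a$ over each of the $q$ cosets of $S^\perp$, which we call *blocks*. In particular, it is a contraction for $\|\cdot\|_1$.

Identify $\mathbb F_2^m$ with $\mathbb F_q^7$, and let $\mathcal S$ be the family of one-dimensional $\mathbb F_q$-subspaces. It has $(N-1)/(q-1)$ members, and each nonzero $s$ belongs to exactly one of them.

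The group $GL_m(\mathbb F_2)$ has order $n_0\le2^{m^2}=N^{\log_2N}$, so every assignment has probability at most $1/n_0$. Take the assignments $x$ one at a time, and map each to a group element $T_x$ that has so far received the least probability. That least probability is at most $1/n_0$, so each element receives at most $2/n_0$ in total. Put $\mathcal S_x=\{T_xS:S\in\mathcal S\}$.

The group acts transitively on ordered pairs of distinct nonzero vectors. For any such pair $s,s'$, it follows that

$$\mathbb P(s,s'\text{ lie in the same member of }\mathcal S_X)\le2\,\frac{q-2}{N-2}\le\frac{2q}{N}.\tag{S.8}$$

**2. The estimand.** With $\epsilon=\delta/q$, define

$$\nu(u)=\min_{b\in\mathbb R^N}\Big\{\|u-b\|_1+\epsilon\,\#\{s\ne0:\hat b(s)\ne0\}\Big\},\qquad g(x,a)=\max_{S\in\mathcal S_x}\nu(P_Sa).$$

The function $\nu$ is even and subadditive, and $\nu(u)\le\|u\|_1$. The same is true of $g(x,\cdot)$. Hence

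$$|g(x,a)-g(x,a')|\le g(x,a-a')\le\|a-a'\|_1,\tag{S.9}$$

so $g$ is stable. Choosing $b=P_Sa$ shows that $0\le g\le\delta$.

**3. The risk is small.** By (S.9), the estimator $g(X,Y)$ has error at most $g(X,\theta)$. Let $\mu_s=\hat\theta(s)^2$, so that $\sum_s\mu_s\le1$. For $S\in\mathcal S_X$, put

$$\rho_S=\sum_{s\in S\setminus\{0\}}\mu_s-\max_{s\in S\setminus\{0\}}\mu_s.$$

Let $b$ retain the constant coefficient and the largest nonconstant coefficient of $P_S\theta$. This choice shows that $\nu(P_S\theta)\le\epsilon+\sqrt{\rho_S}$. Moreover,

$$\rho_S^2\le\sum_{s\in S\setminus\{0\}}\mu_s\sum_{s'\in S\setminus\{0,s\}}\mu_{s'},$$

because each inner sum is at least $\rho_S$, as is $\sum_{s\in S\setminus\{0\}}\mu_s$. Summing over $S$ and using (S.8) gives $\mathbb E\max_S\rho_S^2\le2q/N=2q^{-6}$. By Jensen's inequality and $\epsilon\ge q^{-3/2}$,

$$R(g)\le\epsilon+2^{1/4}q^{-3/2}\le3\delta/q.$$

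**4. The estimand is large on random block patterns.** Fix $x$ and $S\in\mathcal S_x$. Let $B\in\{0,1\}^N$ be constant on each block, with independent fair values on the $q$ blocks. We claim that

$$\mathbb P\big(\nu(\delta B)<\delta/32\big)\le2^{-8}.\tag{S.10}$$

Suppose that $\nu(\delta B)<\delta/32$, with minimizer $b$. Replacing $b$ by $P_Sb$ increases neither term of the objective, so we may assume $b=P_Sb$.

The penalty term shows that $b$ has fewer than $q/32$ nonzero nonconstant coefficients. Thus $b-(\delta/2)\mathbf 1$ lies in the span of at most $q/32$ characters from $S$. By Theorem 1 and (S.7), there are at most $2^{0.201q}\cdot2^{0.201q}$ possibilities for the block pattern $1\{b\ge\delta/2\}$.

Each block on which this pattern differs from $B$ contributes at least $\delta/(2q)$ to $\|\delta B-b\|_1$. So there are fewer than $q/16$ such blocks. By (S.7), at most $2^{0.74q}$ of the $2^q$ values of $B$ are possible. Since $q\ge32$, this proves (S.10).

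We now pass to binary outcomes. Let $\eta$ have independent Bernoulli$(\delta)$ entries, independent of $B$, and let $y=B\circ\eta$ be the entrywise product. Each block has $N/q$ units, so

$$\mathbb E\|P_Sy-\delta B\|_1\le\sqrt{q/N}=q^{-3}\le\delta/5000.$$

Since $\nu$ is 1-Lipschitz for $\|\cdot\|_1$,

$$\mathbb E\,g(x,y)\ge(1-2^{-8})\frac{\delta}{32}-\frac{\delta}{5000}\ge\frac{\delta}{33}.\tag{S.11}$$

**5. Accurate contrasts are small on these patterns.** Let $(W,\Phi)$ be a contrast representation. Put $\sigma=\operatorname{err}(W)$ and

$$\psi_x(u)=|W(x)u|_\infty,\qquad\alpha_x=\max_{y\in\{0,1\}^N}|g(x,y)-\Phi_x(W(x)y)|.$$

Taking $\theta=0$ and letting $f(x)$ attain this maximum shows that $\mathbb E\,\alpha_X\le\operatorname{gap}(W,\Phi)$. Because $g(x,0)=0$, every binary $y$ satisfies

$$g(x,y)\le2\alpha_x+\psi_x(y).\tag{S.12}$$

For the random $y$ of step 4, write $y=\delta B+B\circ(\eta-\delta\mathbf 1)$. Given $B$, the second term is the conditional expectation of $\eta-\delta\mathbf 1$ given the entries of $\eta$ on the support of $B$. Jensen's inequality bounds its expected seminorm by $\mathbb E_\eta\psi_x(\eta-\delta\mathbf 1)$.

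For the first term, expand $B=\sum_{s\in S}\hat B(s)\chi_s$. Here $|\hat B(0)|\le1$, and each other coefficient has mean zero and variance $1/(4q)$. Combining these facts with (S.11) and (S.12),

$$\frac\delta{33}\le2\alpha_x+\mathbb E_\eta\psi_x(\eta-\delta\mathbf 1)+\delta\,\psi_x(\mathbf 1)+\frac{\delta}{2\sqrt q}\sum_{s\in S\setminus\{0\}}\psi_x(\chi_s).$$

Average this inequality over $S\in\mathcal S_x$. The last sum becomes

$$\frac{q-1}{N-1}\sum_{s\ne0}\psi_x(\chi_s),$$

whose index set no longer depends on $x$.

Now average over $X$. Each $\chi_s$ is a difference of two fixed binary vectors, so $\mathbb E\,\psi_X(\chi_s)\le2\sigma$. Likewise, $\mathbb E\,\psi_X(\eta-\delta\mathbf 1)\le2\sigma$ and $\mathbb E\,\psi_X(\mathbf 1)\le\sigma$. Therefore

$$\frac{\delta}{33}\le2\operatorname{gap}(W,\Phi)+3\sigma+\delta\sqrt q\,\sigma\le2\operatorname{gap}(W,\Phi)+4\delta\sqrt q\,\sigma,$$

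where the last step uses $\delta\sqrt q\ge1$. Dividing by two proves the proposition. ∎

### A.6 Proof of Proposition 5

Take $n$ distinct characters $\chi_{s_1},\dots,\chi_{s_n}$ as in Section A.5, and put $u_l=(2x-\mathbf 1)\circ\chi_{s_l}$. For each $x$, these are orthonormal vectors with entries $\pm1$. Thus

$$g(x,a)=\max_{l\le n}\langle u_l,a\rangle$$

is stable. For fixed $\theta$, each $\langle u_l,\theta\rangle$ is a weighted sum of independent fair signs, and is sub-Gaussian with variance proxy at most $1/N$. The error of the estimator $g(X,Y)$ is at most $\max_l|\langle u_l,\theta\rangle|$, and

$$\mathbb E\max_l|\langle u_l,\theta\rangle|\le\sqrt{2\log(2n)/N}=\kappa/\sqrt N\le1/8.\tag{S.13}$$

This proves the risk bound.

By Bessel's inequality and the bound on the row lengths, $\sum_l|W(x)u_l|^2\le J$. For each $x$, choose $l$ with $|W(x)u_l|^2\le J/n$, and define the binary vectors $y^\pm=(\mathbf 1\pm u_l)/2$. Then

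$$g(x,y^+)-g(x,y^-)\ge\frac12-\max_{l'}|\langle u_{l'},\mathbf 1\rangle|,\qquad|\Phi_x(Wy^+)-\Phi_x(Wy^-)|\le\sqrt{J/n}.$$

Consider the two models with $\theta=0$ and $f(x)=y^\pm$. Taking expectations and applying (S.13) to the vector $\mathbf 1$ gives

$$\frac12-\frac18\le2\operatorname{gap}(W,\Phi)+\sqrt{J/n}\le\frac18+\sqrt{J/n}.$$

Hence $J\ge n/16=e^{\kappa^2/2}/32$. ∎
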